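\documentclass[conference,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\A{\mathcal A}
\def\D{\mathcal D}
\def\Ed{\mathcal E}
\def\J{\mathcal J}
\def\R{\mathcal R}
\def\T{\mathcal T}
\def\X{\mathcal X}
\def\E{\mathbb E}
\def\U{\mathbf U}
\def\Gmw{\Gamma_{\mathrm{mw}}}
\def\Gfw{\Gamma_{\mathrm{fw}}}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Remark}{\textbf{Remark}}
\newtheorem{Example}{\textbf{Example}}

\title{Storing Before the Side Information Is Known: Redundancy and Rate in Distributed Index Coding over a Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed index coding is usually studied for a given placement of the messages. We let the placement be an arbitrary code, chosen before the side information of the receivers is known. We ask what multiple of the centralized index coding capacity $K$ sources can guarantee over a discrete memoryless multiple access channel (MAC) with storage redundancy $\delta$. Messages are long and of equal length, all receivers see the same channel output, and the guarantee must hold for every instance and every number of messages.

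For every MAC, coding across messages guarantees a multiple equal to $1-\epsilon$ times the best rate for a single known request, using $1/\epsilon$ times the redundancy. If the sources only forward stored bits over a shared unit-capacity link, the best guarantee is exactly $\delta/(1+\delta)$. For two sources that store each message separately, we give a single-letter formula and show that partial replication is optimal. For two sources with arbitrary storage, we find the least redundancy that gives the full cooperative rate, provided that the MAC is the binary adder or that distinct input pairs have distinct output distributions. For the adder it is about $27.1\%$, against $5.2\%$ for a known request. Finally, on suitable channels with small redundancy, coding across messages beats all separate storage by a factor approaching $K$.
\end{abstract}

\section{Introduction}
In index coding \cite{bbjk}, a transmitter uses the messages already cached by its receivers to shorten a broadcast. Sadeghi \cite{sadeghi} replaced the transmitter by $K$ storage nodes, or sources, that share a MAC, and showed by examples that the rates depend on how the messages are stored. Striping multiplies the centralized rates by the sum capacity of the MAC. Repetition lets the sources cooperate. A source may also hold \emph{precoded} combinations of several messages. The combinations in \cite[Example 8]{sadeghi} are tailored to one pattern of side information, whereas data are normally stored long before that pattern is known. This raises three questions.
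\begin{itemize}
\item Can one precoded storage, with bounded redundancy, serve every index coding instance?
\item How much redundancy do the sources need in order to act as a single transmitter?
\item Is coding across messages better than striping, repeating or encoding each message on its own?
\end{itemize}

We consider $N$ long messages of equal length, and total storage $1+\delta$ times their size. Let $\Gamma(\delta)$ be the largest multiple of the centralized symmetric capacity that one storage code can guarantee for all instances at once, however large $N$ is. Let $D(\delta)$ be the best rate when there is only one message, so that the request is known in advance. We prove the following.
\begin{itemize}
\item For every discrete memoryless MAC and $0<\epsilon<1$, $(1-\epsilon)D(\epsilon\delta)\le\Gamma(\delta)\le D(\delta)$ (Theorem \ref{th:mac}). The price of not knowing the side information thus does not grow with $N$, although there are $2^{N(N-1)}$ instances and their optimal codes may be nonlinear.
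\item If the sources only forward stored bits over a shared unit-capacity link, from positions determined by the instance, the best multiple is exactly $\delta/(1+\delta)$ (Theorem \ref{th:fw}).
\item For two sources and any such MAC, partial replication is optimal among all codes that store each message separately, and the tradeoff has a single-letter form (Theorem \ref{th:mw}).
\item For two sources and arbitrary storage codes, the redundancy needed for full cooperation is a quantity of the type of Wyner's common information (Theorem \ref{th:coop}). This holds for the binary adder MAC and for every MAC whose input pairs have distinct output distributions.
\item The largest advantage, over all MACs, of coding across messages over separate storage tends to the factor $K$ as $\delta\downarrow0$ (Theorem \ref{th:gap}).
\end{itemize}

Three lines of work are close to ours. The first is multi-sender index coding over orthogonal links \cite{ong,li,liu}. There the placement is uncoded and is part of the problem. Here it is optimized, may be nonlinear, and must serve all instances. The second is the diamond network with a MAC in its second hop \cite{traskov,bidokhti}, and the related cooperation facilitator \cite{noorzad}. These works concern $D(\delta)$. They correlate the channel inputs cheaply because a central node knows what will be sent, and that knowledge is missing in our problem. The third is retrieval from storage without re-encoding \cite{dupraz} or with few accesses \cite{ramkumar}. It concerns one client at a time, who requests correlated sources or linear functions, and not a broadcast to many receivers.

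Our construction uses the subset scheme of coded caching \cite{man} in a different role. Its ``users'' are the output bits of all possible index codes, and its multicast messages are stored in advance. The other techniques that we borrow are credited where they appear.

\section{Problem Formulation and Background}
The messages $M=(M_1,\dots,M_N)$ are independent and uniform on $\{0,1\}^t$. Receiver $j$ wants $M_j$ and knows $M_{\A_j}$, where $\A_j\subseteq[1:N]\setminus\{j\}$. The collection $G=\{(j|\A_j)\}_{j=1}^N$ is an \emph{instance}. The $K$ sources share a memoryless MAC $p(y|x_1,\dots,x_K)$ with finite alphabets, and every receiver sees the same output. Logarithms have base 2, and $h_2$ is the binary entropy function. Unless stated otherwise, $o(\cdot)$ refers to $t\to\infty$ with all other parameters fixed.

\subsection{Centralized Index Coding}
The broadcast rate $\beta(G)$ is the infimum of $b/\ell$ over zero-error single-source index codes for $G$ with $\ell$-bit messages and $b$-bit codewords. Allowing a vanishing error probability does not change it \cite{langberg}. The centralized symmetric capacity over a unit-capacity link is therefore $1/\beta(G)$.

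\subsection{Storage and Delivery}
A \emph{storage code} gives source $k$ a binary string $Z_k$ of fixed length $|Z_k|$, which is an arbitrary function of $M$. It may depend on $N$ and on the MAC, but not on $G$. Once $G$ is announced, source $k$ sends $n_G$ symbols that are a function of $(Z_k,G)$, and each receiver decodes from the channel output and its side information.

A \emph{gain} $g>0$ is achievable for $N$ messages with \emph{redundancy} $\delta\ge0$ if there is a sequence of codes with $t\to\infty$ such that
\begin{align}\label{eq:def}
\sum_{k=1}^K|Z_k|\le(1+\delta+o(1))Nt,\qquad n_G\le(1+o(1))\frac{\beta(G)\,t}{g}\quad\text{for every }G,
\end{align}
and the average probability that some receiver errs tends to zero for every $G$. Each instance then has symmetric rate $g/\beta(G)$. We regard $g=0$ as always achievable. We define $\Gamma(\delta)$ as the largest gain that is achievable for every $N$. The maximum exists by a diagonal argument.

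Two restricted versions will be needed.
\begin{itemize}
\item Storage is \emph{message-wise} if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,i}$ is any function of $M_i$. This includes striping, repetition and MDS coding of each message. Delivery remains unrestricted. The corresponding gain is $\Gmw(\delta)$.
\item Sources are \emph{forwarding} if the MAC is replaced by a shared noiseless unit-capacity link, which carries $n_G$ stored bits whose positions depend only on $G$. Storage remains unrestricted. The corresponding gain is $\Gfw(\delta)$.
\end{itemize}

Write $X=(X_1,\dots,X_K)$. Let $C_\Sigma$ be the maximum of $I(X;Y)$ over independent inputs, and let $C$ be its maximum over all input distributions. Let $D(\delta)$ be the largest gain for $N=1$. This is the best rate in the diamond network \cite{traskov,bidokhti} when the first-hop link rates may total $1+\delta$ times the message rate. Then
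\begin{align}\label{eq:basic}
C_\Sigma\le\Gmw(\delta)\le\Gamma(\delta)\le D(\delta)\le C.
\end{align}
In fact $D(\delta)$ is an upper bound for each fixed $N$. If all $\A_j$ are empty, then $\beta(G)=N$ and all of $M$ is decoded from the output.

The first inequality is the striping argument of \cite[Remark 1]{sadeghi}. Cut every message into stripes whose sizes are proportional to an achievable rate tuple of the MAC. Apply a nearly optimal centralized index code to each stripe, and send the index codewords as the messages of a MAC code. These codewords need not be uniform, but adding uniform shifts makes them so, and some fixed choice of shifts does at least as well as the average.

\subsection{Clique Instances}
A \emph{clique} is a set of receivers each of which knows exactly the messages of the others. One XOR serves a clique. All our converses, other than \eqref{eq:basic} and the upper bound in Theorem \ref{th:gap}, start from the next lemma.

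\begin{Lemma}\label{le:clique}
Suppose that $g>0$ is achievable with redundancy $\delta$ for every number of messages. Then for every $N$ there are storage codes with $t\to\infty$ and total length at most $(1+\delta+o(1))Nt$ that have the following property. For each nonempty $\J\subseteq[1:N]$ there is a delivery with input $X^\J$, output $Y^\J$ and common length $n=(1+o(1))t/g$, such that
\begin{align}\label{eq:clique}
H(M_i|Y^\J,M_{\J\setminus\{i\}})=o(t),\qquad i\in\J.
\end{align}
Moreover, with $Z_{-k}=(Z_l)_{l\ne k}$,
\begin{align}\label{eq:mutual}
I(Z_k;Z_{-k})\le(\delta+o(1))Nt.
\end{align}
The same holds within the message-wise class and within the forwarding class.
\end{Lemma}
\begin{proof}
Take a code for $Nb$ messages of $t'$ bits, labelled $(i,u)\in[1:N]\times[1:b]$. Let $M_i$ be the group of $b$ messages with first label $i$, so that $t=bt'$. Consider the instance with the $b$ cliques $\J\times\{u\}$ and one further clique containing all remaining receivers. Its broadcast rate is at most $b+1$. Let $b\to\infty$, taking $t'$ large enough for each $b$, and pad the deliveries to a common length. Fano's inequality gives \eqref{eq:clique}. The singletons $\J$ show that $H(Z_1,\dots,Z_K)\ge Nt-o(t)$, which gives \eqref{eq:mutual}.
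\end{proof}

For a tuple $e=(e_1,\dots,e_s)\in[1:N]^s$, we write $X^e$ and $Y^e$ for the delivery that belongs to the set of its entries. We write $M_e=(M_{e_1},\dots,M_{e_s})$, and $e_{-j}$ for $e$ with its $j$th entry removed.

\section{An Achievable Rate for Distributed Index Coding with Precoded Storage}
The scheme has two ingredients. The first stores the index codewords of all instances at once, in superposed form.

\begin{Lemma}\label{le:precode}
Fix $N$, $\eta>0$ and a rational $\epsilon\in(0,1)$. There are a message length $t_1$ and a map from the $N$ messages to at most $Nt_1/\epsilon$ bits with the following property. Every instance $G$ is solved with zero error by broadcasting at most $(1+\eta)\beta(G)t_1/(1-\epsilon)$ of these bits, whose positions depend only on $G$.
\end{Lemma}
\begin{proof}
Choose $\ell$ such that each of the finitely many instances $G$ has a zero-error code for $\ell$-bit messages with at most $(1+\eta)\beta(G)\ell$ output bits. Put $v=N\ell$. List all output bits of all these codes as functions $\phi_1,\dots,\phi_m:\{0,1\}^v\to\{0,1\}$. Put $\alpha=1/\epsilon-1$ and $\gamma=1/(1+\alpha v)$. Add dummy functions to the list until $d=\gamma m$ is an integer.

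Let $P=\binom md$ and $t_1=\ell P$. Cut every message into $P$ pieces of $\ell$ bits, indexed by the $d$-subsets $\D$ of $[1:m]$. Let the block $x_\D\in\{0,1\}^v$ collect the $N$ pieces with index $\D$. Store all blocks and, for every $(d+1)$-subset $\T$, the bit
\begin{align}\label{eq:parity}
W_\T=\bigoplus_{u\in\T}\phi_u(x_{\T\setminus\{u\}}).
\end{align}
There are $P(m-d)/(d+1)\le P(1-\gamma)/\gamma=\alpha vP$ such bits. The total storage is at most $(1+\alpha)vP=Nt_1/\epsilon$.

To convey all $P$ values $\phi_u(x_\D)$ for one $u$, send the $\gamma P$ blocks with $u\in\D$ and the $(1-\gamma)P$ bits $W_\T$ with $u\in\T$. If $u\in\D$, the receivers compute $\phi_u(x_\D)$ directly. If $u\notin\D$, this value is a term of $W_{\D\cup\{u\}}$. Every other term involves a block whose index contains $u$, and so can be cancelled. The number of bits sent is
\[
\gamma Pv+(1-\gamma)P=\gamma(1+\alpha)vP\le\frac{1+\alpha}{\alpha}P=\frac{P}{1-\epsilon}.
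\]
Do this for every output bit of the code for $G$. The receivers then hold the index codeword of every block.
\end{proof}

The second ingredient puts a diamond network code into systematic form, as in the model of \cite{noorzad}. Only the short helper strings below will have to be stored in addition to the messages.

\begin{Lemma}\label{le:systematic}
Suppose that $D(\delta_0)>0$. There are codes for messages $(b_1,\dots,b_K)$, with $b_k\in\{0,1\}^{r_k}$ and $t_0=\sum_kr_k\to\infty$, that have length at most $(1+o(1))t_0/D(\delta_0)$ and vanishing maximal error probability. The input of source $k$ depends only on $b_k$ and on a helper string. The helper strings are functions of $(b_1,\dots,b_K)$, and their total length is at most $(\delta_0+o(1))t_0$.
\end{Lemma}
\begin{proof}
Take codes for one $t$-bit message that achieve $D(\delta_0)$, and discard the worse half of the message values. For large $t$, this leaves $2^{t-1}$ distinct tuples $(z_1,\dots,z_K)$, each of which is identified from the output with uniformly vanishing error probability.

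Prune this set for $k=K,K-1,\dots,1$ in turn. Classify each prefix $(z_1,\dots,z_{k-1})$ by the integer part of the logarithm of its number of continuations $z_k$, and keep the class that contains the most tuples. Each step loses a factor of at most $|Z_k|+1=O(t)$, and does not affect the continuations of longer surviving prefixes. In the end there are integers $d_k$ such that every surviving prefix of length $k-1$ has between $2^{d_k}$ and $2^{d_k+1}$ continuations. Hence $t\ge\sum_kd_k\ge t-O(\log t)$.

Put $r_k=\max\{0,d_k-\lceil2\log t\rceil\}$, and choose a uniformly random map $\pi_k:\{0,1\}^{|Z_k|}\to\{0,1\}^{r_k}$. We require two things. The continuations of every surviving prefix of length $k-1$ must be mapped onto $\{0,1\}^{r_k}$, and every fibre must have size at most $2^{|Z_k|-r_k+1}$. Both are trivial if $r_k=0$. Otherwise they concern $2^{O(t)}$ binomial variables, each with mean at least $t^2$. By the Chernoff and union bounds, they hold with probability at least $1-2^{O(t)}\exp(-t^2/3)$. Fix such maps.

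Given $(b_1,\dots,b_K)$, choose continuations $z_1,z_2,\dots,z_K$ successively with $\pi_k(z_k)=b_k$. The helper string of source $k$ is the index of $z_k$ in its fibre, and takes $|Z_k|-r_k+1$ bits. The sources transmit as in the original code. The receiver finds $(z_1,\dots,z_K)$ and applies the maps $\pi_k$. Since $t_0=t-O(\log t)$, the lengths are as claimed.
\end{proof}

\begin{Theorem}[Precoded Storage over an Arbitrary MAC]\label{th:mac}
For every $K$, every discrete memoryless MAC, every $\delta\ge0$ and every $\epsilon\in(0,1)$,
\[
(1-\epsilon)D(\epsilon\delta)\le\Gamma(\delta)\le D(\delta).
\]
\end{Theorem}
\begin{proof}
The upper bound is in \eqref{eq:basic}. For the lower bound we may assume that $D(\epsilon\delta)>0$. Since $D$ is nondecreasing, we may also take $\epsilon$ rational, by approximation from above. Fix $N$ and $\eta$, take $t_1$ from Lemma \ref{le:precode}, and apply Lemma \ref{le:systematic} with $\delta_0=\epsilon\delta$.

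Let $t=t_0t_1$. Divide the data into $t_0$ layers, each containing $t_1$ bits of every message. Source $k$ stores $r_k$ of the layers, uncoded. Applied to one layer, the map of Lemma \ref{le:precode} gives bits indexed by at most $Nt_1/\epsilon$ positions $c$. Let $b_{k,c}\in\{0,1\}^{r_k}$ consist of the bits in position $c$ from the layers of source $k$. Source $k$ can compute $b_{k,c}$ and need not store it. For every $c$, it does store its helper string for $(b_{1,c},\dots,b_{K,c})$. The total storage is at most
\[
Nt+\frac{Nt_1}{\epsilon}(\epsilon\delta+o(1))t_0=(1+\delta+o(1))Nt.
\]

To serve $G$, the sources use the code of Lemma \ref{le:systematic} once for each position $c$ that Lemma \ref{le:precode} prescribes. The number of these positions does not depend on $t_0$, so the error probability vanishes as $t_0\to\infty$. The receivers then decode every layer. The number of channel uses is at most
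\[
\frac{(1+\eta)\beta(G)t_1}{1-\epsilon}\cdot\frac{(1+o(1))t_0}{D(\epsilon\delta)}.
\]
Letting $\eta\to0$ gives \eqref{eq:def} with $g=(1-\epsilon)D(\epsilon\delta)$.
\end{proof}

\section{The Optimal Tradeoff for Forwarding Sources}
We now show that the factors $1/\epsilon$ and $1/(1-\epsilon)$ in Lemma \ref{le:precode} cannot be improved uniformly in $N$. Two large cliques that share one receiver read nearly disjoint sets of bits, apart from a few bits that are read very often. Each message can therefore be recovered in many nearly disjoint ways, as in a smooth code \cite{katz}. A stored bit that carries new information about the data is then mostly interference when it is read. The proof measures this conflict.

\begin{Theorem}[Forwarding Sources]\label{th:fw}
For every $\delta\ge0$, $\Gfw(\delta)=\delta/(1+\delta)$.
\end{Theorem}
\begin{proof}
For achievability with $\delta>0$, repeat the code of Lemma \ref{le:precode} over many layers, and let $\epsilon\downarrow1/(1+\delta)$ and $\eta\downarrow0$.

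For the converse, let $g>0$ be achievable. Fix $s\ge2$ and $N$, and take the codes of Lemma \ref{le:clique}. Denote the stored bits by $\zeta_c$, and their number by $S\le(1+\delta+o(1))Nt$. Let $\R_e$ be the set of positions read for $e\in[1:N]^s$, so that $|\R_e|\le n$.

\emph{Step 1: spreading the reads.} For uniform $e$, put $p_c=\Pr(c\in\R_e)$ and $\pi_{c,i}=\Pr(c\in\R_e\,|\,e_1=i)$. The entries of $e$ are independent, and $\R_e$ is symmetric in them. Bessel's inequality, applied to the projections of the indicator of $c\in\R_e$ on the single entries, gives $s\operatorname{Var}_i(\pi_{c,i})\le p_c$. Thus $\E_i\pi_{c,i}^2\le p_c^2+p_c/s$.

Call $c$ \emph{hot} if $p_c>1/s$, and \emph{cold} otherwise. Since $\sum_cp_c\le n$, at most $sn$ positions are hot. Draw $f_1,\dots,f_s$ independently and uniformly from $[1:N]^{s-1}$. Write $\R_{il}=\R_{(i,f_l)}$, and let $x_{c,i}$ be the fraction of indices $l$ with $c\in\R_{il}$. Then $\E x_{c,i}^2\le\pi_{c,i}^2+\pi_{c,i}/s$. For cold $c$, the average of this bound over $i$ is at most $3p_c/s$. We can therefore fix $f_1,\dots,f_s$ so that
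\begin{align}\label{eq:smooth}
\sum_{c\text{ cold}}\ \sum_{i=1}^Nx_{c,i}^2\le\frac{3Nn}{s}.
\end{align}
Let $W$ consist of the hot bits and the messages named in $f_1,\dots,f_s$. Then $H(W)\le sn+s^2t$.

\emph{Step 2: three inequalities.} Put $y_c=\sum_ix_{c,i}$, so that $\sum_cy_c\le Nn$. From now on we keep only the cold positions, and number them $1,2,\dots$ so that $y_c$ is nonincreasing. Define
\begin{align*}
a_c&=H(\zeta_c|\zeta_{<c},W),\qquad b_{c,i}=I(\zeta_c;M_i|\zeta_{<c},W),\\
v_c&=\frac1s\sum_{(i,l):\,c\in\R_{il}}I(\zeta_c;M_i|\zeta_{\R_{il}\cap[1:c-1]},W).
\end{align*}
By the chain rule and \eqref{eq:clique},
\begin{align}\label{eq:v1}
\sum_cv_c\ge\sum_iH(M_i|W)-o(t)\ge Nt-H(W)-o(t).
\end{align}
By the chain rule and the independence of the messages, for every $k$,
\begin{align}\label{eq:v2}
\sum_{c\le k}v_c\le\sum_iI(M_i;\zeta_{\le k},W)\le H(\zeta_{\le k},W)=H(W)+\sum_{c\le k}a_c.
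\end{align}
Each mutual information in $v_c$ is at most $1-H(\zeta_c|\zeta_{<c},W,M_i)=1-a_c+b_{c,i}$. Hence
\begin{align}\label{eq:v3}
v_c\le y_c(1-a_c)+d_c,\qquad\text{where }d_c=\sum_ix_{c,i}b_{c,i}.
\end{align}
We have $0\le b_{c,i}\le1$ and $\sum_cb_{c,i}\le t$. The Cauchy--Schwarz inequality and \eqref{eq:smooth} therefore give $\sum_cd_c\le N\sqrt{3nt/s}$.

\emph{Step 3: combining them.} Put $\omega_c=y_c/(1+y_c)$. Applying \eqref{eq:v3} to the first term of $v_c=(1-\omega_c)v_c+\omega_cv_c$ gives
\[
v_c\le\omega_c+d_c+\omega_c(v_c-a_c).
\]
The weights $\omega_c$ are nonincreasing and lie in $[0,1]$. Summation by parts and \eqref{eq:v2} thus give $\sum_c\omega_c(v_c-a_c)\le H(W)$. Concavity of $y/(1+y)$ gives $\sum_c\omega_c\le(1/S+1/(Nn))^{-1}$. Insert these bounds in \eqref{eq:v1}, divide by $Nt$ and let $t\to\infty$. We obtain
\[
1\le\Big(\frac1{1+\delta}+g\Big)^{-1}+\sqrt{\frac3{gs}}+\frac{2(s/g+s^2)}{N}.
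\]
Letting $N\to\infty$ and then $s\to\infty$ gives $g\le\delta/(1+\delta)$.
\end{proof}

\section{The Cost of Cooperation Between Two Sources}
We return to sources that compute freely and transmit over the MAC. We shall show that, in two settings, large cliques let the sources correlate their inputs only through information that both of them hold. This is in the spirit of the gap between common and mutual information \cite{gacs,wyner}.

We use the following notation. Let $T=(e,j,\tau)$ be uniform on $[1:N]^s\times[1:s]\times[1:n]$ and independent of everything else. It selects a clique, a position in that clique and a channel use. Given a family of finite random variables $U^{e,j}_\tau$, put
\[
U=(T,U^{e,j}_\tau),\qquad X_k=X^e_{k,\tau},\qquad Y=Y^e_\tau.
\]
Let $\U^{e,j}$ be the collection of the variables $U^{e',j}_\tau$, over all $\tau$ and all $N$ tuples $e'$ with $e'_{-j}=e_{-j}$. The symbol $\E$ includes the average over any of $e,j,\tau$ that are not otherwise specified.

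\begin{Lemma}\label{le:single}
Take codes satisfying \eqref{eq:clique} with $n=(1+o(1))t/g$, and let $s\le\eta N$. Suppose that the channel noise is independent of $(M,(U^{e,j}_\tau))$. Then
\begin{align}
(1-\eta)g&\le\frac{\E H(\U^{e,j})}{Nn}+I(X;Y|U)+o(1),\label{eq:s1}\\
(1-\eta)g&\le I(X;Y)+o(1).\label{eq:s2}
\end{align}
\end{Lemma}
\begin{proof}
With probability at least $1-\eta$, the entry $e_j$ does not occur in $e_{-j}$. So \eqref{eq:clique} gives
\[
\E I(M_{e_j};Y^e|M_{e_{-j}})\ge(1-\eta)t-o(t).
\]
Since the channel is memoryless,
\[
I(M_{e_j};Y^e|M_{e_{-j}})\le I(M_{e_j};\U^{e,j}|M_{e_{-j}})+\sum_\tau\big[H(Y^e_\tau|U^{e,j}_\tau)-H(Y^e_\tau|X^e_\tau)\big].
\]
The collection $\U^{e,j}$ does not depend on $e_j$. By the independence of the messages, the first term on the right sums to at most $H(\U^{e,j})$ over the $N$ values of $e_j$. Averaging gives \eqref{eq:s1}. Taking all $U^{e,j}_\tau$ constant, and using $I(X;Y|T)\le I(X;Y)$, gives \eqref{eq:s2}.
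\end{proof}

The next lemma is the main step. Imagine predicting one symbol of source 2 while its shares of the $s$ messages are replaced, one at a time, by those of source 1. The prediction loses a bounded amount of information in total, so at a typical position it hardly changes. It can then be computed from either share of the message in that position. Its entropy must therefore be paid for by the mutual information between the sources.

\begin{Lemma}\label{le:common}
Fix finite alphabets $\X_1,\X_2$, a number $L\ge1$ and $\eta>0$. There are $s$ and $N$, with $s\le\eta N$, for which the following holds. Let $A=(A_1,\dots,A_N)$, $B=(B_1,\dots,B_N)$ and $X^e_k\in\X_k^n$ be finite random variables such that, as $n\to\infty$,
\begin{align}\label{eq:local}
H(A_i,B_i)\le Ln,\qquad H(X_1^e|A_e)=o(n),\qquad H(X_2^e|B_e)=o(n)
\end{align}
for all $i\in[1:N]$ and $e\in[1:N]^s$. Then for all large $n$ there are functions $U^{e,j}_\tau$ of these variables, and a conditional distribution $q(x_2|u)$, such that
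\begin{align}
\big\|p(u,x_1,x_2)-p(u,x_1)\,q(x_2|u)\big\|_1&\le\eta,\label{eq:c1}\\
\E H(\U^{e,j})&\le I(A;B)+\eta Nn.\label{eq:c2}
\end{align}
\end{Lemma}
\begin{proof}
Put $\xi_i=(A_i,B_i)$. For a given $e$, the subscripts $\le j$ and $>j$ refer to positions in $e$. For example, $A_{\le j}=(A_{e_1},\dots,A_{e_j})$.

\emph{Step 1: making the shares nearly independent.} We condition on a random sample, as in \cite{montanari,raghavendra}. Let $i_1,i_2,\dots$ be independent uniform indices, and let $H_r$ be the average of $H(\xi_{i_{r+1}}|\xi_{i_1},\dots,\xi_{i_r})$ over them. The sequence $H_r$ is nonincreasing and lies in $[0,Ln]$. Hence some $r\le\sqrt N$ satisfies $H_r-H_{r+s}\le sLn/\sqrt N$.

Put $W=(\xi_{i_1},\dots,\xi_{i_r})$. The average of $I(\xi_{\le j};\xi_{>j}|W)$ over $e$ and the indices equals
\[
\sum_{l=0}^{s-j-1}(H_{r+l}-H_{r+j+l})\le s(H_r-H_{r+s}),
\]
and it vanishes for $j=0$. We can therefore fix $i_1,\dots,i_r$ so that
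\begin{align}\label{eq:pin}
\sum_{j=0}^s\E I(\xi_{\le j};\xi_{>j}|W)\le s^3Ln/\sqrt N.
\end{align}

\emph{Step 2: passing to single symbols.} For $0\le j\le s$, define
\[
\Phi_j=(A_{\le j},B_{>j}),\qquad F_j=(A_e,B_{>j},X_1^e).
\]
By \eqref{eq:local} and the chain rule,
\[
I(X_2^e;F_j|\Phi_j,W)\le I(B_{\le j};A_{>j}|\Phi_j,W)+o(n)\le I(\xi_{\le j};\xi_{>j}|W)+o(n).
\]
We next use wringing \cite{dueck,ahlswede}. Let $\tau_1,\tau_2,\dots$ be independent uniform channel uses, and put $V^e_k=(X^e_{2,\tau_1},\dots,X^e_{2,\tau_k})$. By the chain rule, the terms $I(X^e_{2,\tau_{k+1}};F_j|\Phi_j,W,V^e_k)$ sum over $k$ to at most $I(X_2^e;F_j|\Phi_j,W)$. Average over $0\le k\le nN^{-1/4}$ and use \eqref{eq:pin}. For large $n$ we can fix one such $k$ and one choice of $\tau_1,\dots,\tau_k$, common to all $e$ and $j$, such that $V^e=V^e_k$ satisfies
\begin{align}\label{eq:wring}
\sum_{j=0}^s\E I(X^e_{2,\tau};F_j|\Phi_j,W,V^e)\le\kappa:=2s^3LN^{-1/4},\qquad H(V^e)\le nN^{-1/4}\log|\X_2|.
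\end{align}

\emph{Step 3: a prediction that barely changes.} For given $e$ and $\tau$, let $P_j$ be the conditional distribution of $X^e_{2,\tau}$ given $(\Phi_j,W,V^e)$. Let $\bar P_j$ be its conditional distribution given $(F_j,W,V^e)$. Both are random probability vectors. Since $\Phi_j$ is a function of $F_j$, Pinsker's inequality and \eqref{eq:wring} give
\begin{align}\label{eq:close}
\E\|P_j-\bar P_j\|_1\le\sqrt{2\kappa}\qquad\text{for each }j\in[0:s].
\end{align}
Also, $F_j$ is a function of $F_{j-1}$. The expected relative entropy of $\bar P_{j-1}$ with respect to $\bar P_j$ therefore equals
\[
H(X^e_{2,\tau}|F_j,W,V^e)-H(X^e_{2,\tau}|F_{j-1},W,V^e).
\]
These differences sum over $j\in[1:s]$ to at most $\log|\X_2|$. For uniform $j\in[1:s]$, Pinsker's inequality and \eqref{eq:close} now give
\[
\E\|P_j-P_{j-1}\|_1\le\lambda:=2\sqrt{2\kappa}+\sqrt{2\log|\X_2|/s}.
\]

Partition $\mathbb R^{\X_2}$ by a cubic grid of side $\Delta$. At most $\Lambda=(2+1/\Delta)^{|\X_2|}$ cubes meet the probability simplex. Let $U^{e,j}_\tau$ be the cube that contains $P_j$, and let $\hat U^{e,j}_\tau$ be the cube that contains $P_{j-1}$. A uniformly shifted grid separates two points with probability at most their $\ell_1$ distance divided by $\Delta$. We can thus fix a shift for which the two cubes differ with average probability at most $\lambda/\Delta$. If $\lambda/\Delta\le1/2$, Fano's inequality and concavity give
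\begin{align}\label{eq:fano}
\E H(U^{e,j}_\tau|\hat U^{e,j}_\tau)\le\mu:=h_2(\lambda/\Delta)+(\lambda/\Delta)\log\Lambda.
\end{align}

\emph{Step 4: the two conclusions.} Let $q(\cdot|u)$ be a fixed probability vector in the cube named by $u$. Both $U^{e,j}_\tau$ and $X^e_{1,\tau}$ are functions of $(F_j,W,V^e)$. The conditional distribution of $X_2$ given $(U,X_1)$ is therefore a conditional expectation of $\bar P_j$. By convexity and \eqref{eq:close}, the left side of \eqref{eq:c1} is at most
\begin{align}\label{eq:err1}
\E\|\bar P_j-q(\cdot|U)\|_1\le\sqrt{2\kappa}+|\X_2|\Delta.
\end{align}

For \eqref{eq:c2}, fix $j$ and $e_{-j}$, and put $\Sigma=(W,\xi_{e_{-j}})$. Then $H(\Sigma)\le(\sqrt N+s)Ln$. Let $e'$ be any of the $N$ tuples with $e'_{-j}=e_{-j}$. The variable $U^{e',j}_\tau$ is a function of $(A,\Sigma,V^{e'})$, while $\hat U^{e',j}_\tau$ is a function of $(B,\Sigma,V^{e'})$. Hence
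\begin{align*}
H(\U^{e,j})&\le I(A;B)+H(\U^{e,j}|A)+H(\U^{e,j}|B)\\
&\le I(A;B)+2H(\Sigma)+\sum_{e'}\Big[2H(V^{e'})+\sum_\tau H(U^{e',j}_\tau|\hat U^{e',j}_\tau)\Big].
\end{align*}
By \eqref{eq:wring} and \eqref{eq:fano},
\begin{align}\label{eq:err2}
\frac{\E H(\U^{e,j})-I(A;B)}{Nn}\le\frac{2(\sqrt N+s)L}{N}+2N^{-1/4}\log|\X_2|+\mu.
\end{align}
Choose $\Delta$ small, then $s$ large, and then $N$ large. This makes $\lambda/\Delta\le1/2$ and $s\le\eta N$, and makes the right sides of \eqref{eq:err1} and \eqref{eq:err2} at most $\eta$.
\end{proof}

For $K=2$ and $0\le\delta<1$, define
\begin{align}\label{eq:F}
F(\delta)=\max_{p(u)p(x_1|u)p(x_2|u)}\min\Big\{I(X_1,X_2;Y),\ \frac{I(X_1,X_2;Y|U)}{1-\delta}\Big\}.
\end{align}
By Carath\'eodory's theorem, $|\X_1||\X_2|+1$ values of $U$ suffice, so the maximum exists.

\begin{Theorem}[Message-Wise Storage]\label{th:mw}
For every discrete memoryless MAC with two sources and every $0\le\delta<1$, $\Gmw(\delta)=F(\delta)$. This gain is achieved by storing a fraction $\delta$ of every message at both sources and striping the rest.
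\end{Theorem}
\begin{proof}
Slepian and Wolf \cite{slepian} proved that a common rate $R_0$ and private rates $R_1,R_2$ lie in the capacity region of the MAC if, for some distribution as in \eqref{eq:F},
\begin{gather*}
R_1\le I(X_1;Y|X_2,U),\qquad R_2\le I(X_2;Y|X_1,U),\\
R_1+R_2\le I(X;Y|U),\qquad R_0+R_1+R_2\le I(X;Y).
\end{gather*}
Take a maximizer in \eqref{eq:F}, and put $g=F(\delta)$ and $R_0=\delta g$. By the chain rule we can write $(1-\delta)g=R_1+R_2$ with $R_1\le I(X_1;Y|U)$ and $R_2\le I(X_2;Y|X_1,U)$. The inputs are independent given $U$, so all four inequalities hold. The striping argument for \eqref{eq:basic}, with three stripes in the proportion $R_0:R_1:R_2$, now achieves $g$ with redundancy $\delta$.

Conversely, let $g>0$ be achievable with message-wise storage. Fix $\eta>0$, take $s$ and $N$ from Lemma \ref{le:common} with $L=g+1$, and take the codes of Lemma \ref{le:clique}. For each $\J$, choose a value of the messages outside $\J$ conditioned on which the sum over $i\in\J$ of the entropies in \eqref{eq:clique} is $o(t)$. Let the encoders for $\J$ use the shares of this fixed value in place of the true shares of those messages. Then \eqref{eq:clique} still holds, and \eqref{eq:local} holds with $A_i=Z_{1,i}$ and $B_i=Z_{2,i}$.

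Lemmas \ref{le:single} and \ref{le:common}, together with \eqref{eq:mutual}, give
\begin{align}\label{eq:two}
(1-\eta)g\le I(X;Y)+o(1),\qquad(1-\delta-\eta)g\le I(X;Y|U)+\eta+o(1).
\end{align}
Replace the distribution of $(U,X_1,X_2)$ by the conditionally independent one in \eqref{eq:c1}. This keeps the marginal of $U$. The mutual information across the channel is a bounded and uniformly continuous function of the input distribution. Both informations in \eqref{eq:two} therefore change by an amount that tends to zero with $\eta$, whatever the alphabet of $U$. Letting $t\to\infty$ and then $\eta\to0$ gives $g\le F(\delta)$.
\end{proof}

For arbitrary storage, the inputs for a clique may depend on unrelated messages, as they do in \eqref{eq:parity}. At the full cooperative rate, however, the channel has no spare capacity with which to remove such interference. This lets us apply Lemma \ref{le:common} again.

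\begin{Theorem}[Full Cooperation with Arbitrary Storage]\label{th:coop}
Consider a discrete memoryless MAC with two sources and $C>0$. Suppose that either (i) the distributions $p(\cdot|x_1,x_2)$ are pairwise distinct, or (ii) the MAC is the binary adder $y=x_1+x_2$. Then $\Gamma(\delta)=C$ if and only if
\begin{align}\label{eq:star}
\delta\ge\delta^*:=\frac1C\min I(U;Y),
\end{align}
where the minimum is over all $p(u)p(x_1|u)p(x_2|u)$ with $I(X_1,X_2;Y)=C$.
\end{Theorem}
\begin{proof}
We have $\delta^*\le1$, and for $\delta\ge1$ full replication achieves $C$. Let $\delta<1$. Since $I(X;Y|U)=I(X;Y)-I(U;Y)$, condition \eqref{eq:star} is equivalent to $F(\delta)=C$. By Theorem \ref{th:mw}, it remains to prove that $\Gamma(\delta)=C$ implies $F(\delta)\ge C$.

Take the codes of Lemma \ref{le:clique} with $g=C$. For $i\in\J$,
\[
nC\ge I(X^\J;Y^\J|M_{\J\setminus\{i\}})=I(M_i;Y^\J|M_{\J\setminus\{i\}})+I(X^\J;Y^\J|M_\J).
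\]
Here $nC=t+o(t)$, and the first term on the right is $t-o(t)$. Therefore
\begin{align}\label{eq:nowaste}
I(X^e;Y^e|M_e)=o(n)\qquad\text{for every }e.
\end{align}

We build the shares $A_i,B_i$ by resampling. Let $(M^{(k)})_{k\in\mathbb Z}$ be a Markov chain with uniform marginals and $M^{(0)}=M$. The next state $M^{(k+1)}$ is uniform among the message tuples that have the same $Z_1$ as $M^{(k)}$ if $k$ is even, and the same $Z_2$ if $k$ is odd. Both transitions are reversible, and the distribution of the chain is invariant under even shifts. The future of the chain depends on $M$ only through $Z_1$, and its past only through $Z_2$. Hence
\begin{align}\label{eq:chain}
I\big((M^{(k)})_{k\ge1};(M^{(k)})_{k\le-1}\big)\le I(Z_1;Z_2)\le(\delta+o(1))Nt.
\end{align}

\emph{Case (i).} Pass $X^e$ through $r$ independent copies of the channel. Given $M_e$, the $r$ outputs carry at most $rI(X^e;Y^e|M_e)=o(n)$ bits about $X^e$. Since the output distributions are distinct, they leave an uncertainty of at most $n\epsilon_r$ about $X^e$, where $\epsilon_r\to0$ as $r\to\infty$, uniformly over input distributions. Thus $H(X^e|M_e)=o(n)$.

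Put $A=M^{(1)}$ and $B=M^{(-1)}$. The pairs $(A,Z_1)$ and $(B,Z_2)$ are distributed as $(M,Z_1)$ and $(M,Z_2)$. So \eqref{eq:local} holds with $L=2(C+1)$. Lemmas \ref{le:single} and \ref{le:common} and \eqref{eq:chain} give \eqref{eq:two}, and we conclude as before that $C\le F(\delta)$.

\emph{Case (ii).} Now \eqref{eq:nowaste} says that $H(Y^e|M_e)=o(n)$. The output $1$ does not determine the inputs, so we construct substitutes for them. Fix $\eta$ and an integer $m\ge4/\eta$. Take $s$ and $N$ from Lemma \ref{le:common} with $L=4\cdot3^m(C+1)$.

For given $e$ and $\tau$, let $Y^{(k)}$ be the value that $Y^e_\tau$ takes when the messages are $M^{(k)}$. Let $\rho(w)$ be the probability, averaged over $e$ and $\tau$, that $Y^{(k)}=1$ for all $|k|\le2w$. The function $\rho$ is nonincreasing, so some $w\in\{3,9,\dots,3^m\}$ satisfies $\rho(w/3)-\rho(w)\le1/m$.

Suppose that $Y^{(k)}\ne1$ for some $k\in[1:2w]$. Then both inputs for $M^{(k)}$ are known. Consecutive states share one input, and the output gives the other. Going back to $k=1$, we see that $Y^{(1)},\dots,Y^{(2w)}$ determine $X^e_{1,\tau}$. Put $\tilde X^e_{1,\tau}=X^e_{1,\tau}$ in this event, and $\tilde X^e_{1,\tau}=0$ otherwise. Similarly, put $\tilde X^e_{2,\tau}=X^e_{2,\tau}$ if $Y^{(k)}\ne1$ for some $k\in[-2w:-1]$, and $\tilde X^e_{2,\tau}=1$ otherwise.

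The identity $\tilde X_1+\tilde X_2=Y$ can fail only if the outputs are all $1$ on one of these two windows, but not on the whole of $[-2w:2w]$. Each of the two windows contains an even translate of $[-2w/3:2w/3]$. Hence
\begin{align}\label{eq:sub}
\Pr(\tilde X_1+\tilde X_2\ne Y)\le2\big(\rho(w/3)-\rho(w)\big)\le\eta/2.
\end{align}

Put $A_i=(M_i^{(1)},\dots,M_i^{(2w)})$ and $B_i=(M_i^{(-1)},\dots,M_i^{(-2w)})$. The sequence $\tilde X_1^e$ is a function of $2w$ output sequences, each of which has entropy $o(n)$ given $A_e$. The same holds for $\tilde X_2^e$ and $B_e$. Thus Lemma \ref{le:common} applies to the substitute inputs. Using the resulting $U$ in Lemma \ref{le:single} for the actual code, and using \eqref{eq:chain}, we again obtain \eqref{eq:two}.

For the adder, the informations in \eqref{eq:two} are $H(Y)$ and $H(Y|U)$. By \eqref{eq:c1} and \eqref{eq:sub}, the distribution of $(U,Y)$ is within $\ell_1$ distance $2\eta$ of one that is produced by conditionally independent inputs and has the same marginal of $U$. Letting $t\to\infty$ and then $\eta\to0$ gives $C\le F(\delta)$.
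\end{proof}

Condition (i) holds for almost every MAC on given alphabets with at least two output symbols. If the output determines both inputs under every capacity-achieving distribution, then $C\delta^*$ is the least Wyner common information \cite{wyner} of such a distribution.

\section{Examples and Insights}
We first evaluate the results for the channel used throughout \cite{sadeghi}, and then compare joint and message-wise storage.

\begin{Example}[Binary Adder MAC]\label{ex:adder}
Here $C_\Sigma=3/2$ and $C=\log3$. For $0\le r\le1$, put
\[
\varphi(r)=h_2\Big(\frac{1-r}2\Big)+\frac{1+r}2,\qquad\psi(r)=2h_2\Big(\frac{1-\sqrt r}2\Big)-\frac{1-r}2.
\]
The tradeoff of Theorem \ref{th:mw}, up to the point where it reaches $\log 3$, is
\begin{align}\label{eq:curve}
\delta=1-\psi(r)/\varphi(r),\qquad\Gmw(\delta)=\varphi(r),\qquad0\le r\le1/3.
\end{align}

To see this, write $\Pr(Y=1)=(1-r)/2$ with $-1\le r\le1$. Then $H(Y)\le\varphi(r)$, where the same formula is used for negative $r$. The function $\varphi$ increases up to $r=1/3$.

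For independent inputs with means $a$ and $b$, we have $r=(1-2a)(1-2b)$. If $r\ge0$, then $|\Pr(Y=0)-\Pr(Y=2)|=|1-a-b|\ge\sqrt r$, with equality for $a=b$. This gives $H(Y)\le\psi(r)$. If $r<0$, then $H(Y)\le\varphi(0)=3/2$. The series
\[
\psi(r)=\frac32+\frac r2-\frac1{\ln2}\sum_{k\ge1}\frac{r^k}{k(2k-1)}
\]
shows that $\psi$, extended by $3/2$ to negative $r$, is concave and nonincreasing. Hence $H(Y|U)\le\psi(r)$ for conditionally independent inputs. For $r\ge0$, both bounds are attained when $U$ is a uniform bit and the inputs are independent noisy copies of $U$ with crossover probability $(1-\sqrt r)/2$. This proves \eqref{eq:curve}.

By Theorem \ref{th:coop}, the least redundancy with which any storage code guarantees the gain $\log3$ is
\[
\delta^*=1-\psi(1/3)/\log3\approx0.2715.
\]
For comparison, \cite[Theorem 8]{bidokhti} gives the capacity of the diamond network with link rates $C_1\le C_2$ as
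\[
\max_{0\le p\le1/2}\min\{C_1+C_2-1+h_2(p),\ C_1+h_2(p),\ h_2(p)+1-p\}.
\]
The least total $C_1+C_2$ for which this equals $\log3$ is $5/3$. A known request therefore needs only the redundancy $5/(3\log3)-1\approx0.0515$. Between the two thresholds, $\Gamma(\delta)<D(\delta)$. In particular, the lower bound in Theorem \ref{th:mac} cannot be replaced by $D(\delta)$.
\end{Example}

Theorem \ref{th:coop} might suggest that coding across messages never helps sources that can compute. The next result shows that the opposite can be true as soon as a small part of the cooperative rate is given up.

\begin{Theorem}[Advantage of Coding Across Messages]\label{th:gap}
Let $K\ge2$ and $0<\delta<1/K$. Then
\[
K(1-K\delta)\le\sup\frac{\Gamma(\delta)}{\Gmw(\delta)}\le\frac K{1-K\delta},
\]
where the supremum is over discrete memoryless MACs with $K$ sources and $C_\Sigma>0$. The lower bound holds already for deterministic MACs.
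\end{Theorem}
\begin{proof}
For the upper bound, any sequence of codes for one message with redundancy $\delta$ satisfies
\[
t-o(t)\le I(Z_1,\dots,Z_K;Y^n)\le\sum_k\big[I(Z_k;Z_{-k})+I(Z_k;Y^n|Z_{-k})\big]\le K(\delta+o(1))t+KnC_\Sigma.
\]
Thus $D(\delta)\le KC_\Sigma/(1-K\delta)$, and \eqref{eq:basic} gives the claim.

For the lower bound, fix $\epsilon\in(0,1)$. Choose $\theta\in(0,\epsilon)$ with $\theta/(K-\theta)<\epsilon\delta$, and an integer $d>K/\theta$. Include each point of $[1:Q]^K$ in a set $\Ed$ independently with probability $Q^{-\theta}$. A \emph{rectangle} consists of an index $k$, $d$ distinct values of $x_k$ and $d$ distinct values of $x_{-k}$, such that all $d^2$ combinations lie in $\Ed$. The expected number of rectangles is at most $KQ^{Kd-\theta d^2}$, which tends to zero as $Q\to\infty$. For large $Q$ we can therefore fix $\Ed$ with no rectangle and with $|\Ed|\ge Q^{K-\theta}/2$. Let the MAC output $x$ if $x\in\Ed$, and an erasure otherwise.

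A single message can be written as a sequence of points of $\Ed$, with source $k$ storing the $k$th coordinates. For large $Q$ the redundancy $K\log Q/\log|\Ed|-1$ is at most $\epsilon\delta$. So Theorem \ref{th:mac} gives
\begin{align}\label{eq:gaplow}
\Gamma(\delta)\ge(1-\epsilon)\big((K-\theta)\log Q-1\big).
\end{align}

Now let $g>0$ be achievable with message-wise storage. Fix the messages outside each clique, as in the proof of Theorem \ref{th:mw}. Apply Lemma \ref{le:common} once for each $k$, to $A=Z_k$, $B=Z_{-k}$ and the inputs $X_k$ and $X_{-k}$. The same $s$ and $N$ serve for all $k$. Call the results $U^{(k)}$ and $q_k$, and put $U=(U^{(1)},\dots,U^{(K)})$. By \eqref{eq:s1}, \eqref{eq:c2} and \eqref{eq:mutual},
\begin{align}\label{eq:gapmid}
(1-K\delta-\eta)g\le H(Y|U)+K\eta+o(1).
\end{align}

Put $\gamma=1/\log Q$. Given $U^{(k)}=u$, call $x_k$ \emph{heavy} if $p(x_k|u)>\gamma$, and call $x_{-k}$ heavy if $q_k(x_{-k}|u)>\gamma$. Other values are \emph{light}. Let $\pi$ be the probability, under the product of these two distributions, that $x\in\Ed$ and both parts are light.

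Draw $d$ independent samples of each part. By two applications of Jensen's inequality, the probability that all samples are light and all $d^2$ combinations lie in $\Ed$ is at least $\pi^{d^2}$. Since there is no rectangle, this event requires two samples of the same part to coincide at a light value. That has probability at most $d^2\gamma$. Hence $\pi\le\pi_0:=(d^2\gamma)^{1/d^2}$.

By \eqref{eq:c1}, outside an event of probability at most $K(\pi_0+\eta)$, one of three things happens: $Y$ is an erasure, or every $X_k$ is heavy, or some $X_{-k}$ is heavy. Given $U$, these cases allow at most $1+\gamma^{-K}+KQ/\gamma$ values of $Y$. Thus
\[
H(Y|U)\le1+\log(1+\gamma^{-K}+KQ/\gamma)+K(\pi_0+\eta)\log(Q^K+1).
\]
Insert this in \eqref{eq:gapmid}, and let $t\to\infty$ and then $\eta\to0$. Since $\pi_0\to0$ as $Q\to\infty$, we obtain
\[
\limsup_{Q\to\infty}\frac{\Gmw(\delta)}{\log Q}\le\frac1{1-K\delta}.
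\]
Comparing with \eqref{eq:gaplow} and letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{Remark}
We have not determined the whole function $\Gamma(\delta)$ for unrestricted storage and delivery. Theorem \ref{th:gap} shows that it can exceed $F(\delta)$ even for two sources. For the binary adder, we do not know whether it does so for some $\delta<\delta^*$. The exact results of Theorems \ref{th:mw} and \ref{th:coop} are limited to two sources. Finally, Lemma \ref{le:precode} cuts each message into $\binom md$ pieces, where $m$ is at least the number of instances. It establishes a fundamental limit, and finding short codes that approach this limit is a separate problem.
\end{Remark}

\end{document}
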